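# ON THE RECOVERY OF THE STAGES OF A MULTISTAGE RELAY SYSTEM FROM ITS PHASE CHARACTERISTIC

Claude

*Autonomous unpublished manuscript*

Neimark and Shil'nikov [1] find the symmetric periodic motions of a ring of linear links and relays from one function, the phase characteristic. This is the delay with which the open chain reproduces a square wave of half-period $T$. Relay experiments and binary observations have since been used to identify a single linear link [2, 3], and related delay functions and square-wave responses are studied in [4, 5]. The uniqueness theorems for cascades in [6, 7] concern power nonlinearities or a single nonlinearity, and they start from the whole input–output operator. Whether the phase characteristic alone determines the stages does not seem to have been asked.

We consider stable, strictly proper rational links whose static gain differs in modulus from the relay threshold, with one transversal switching per half-period. An arbitrarily short arc of the phase characteristic then determines the number of stages. It also determines the stages themselves, up to order, gain and a shift of time, except possibly for links whose poles are all simple, real and commensurable. For those links it determines at least the fastest pole. Examples show that neither this exception nor the condition on the static gain can be removed. Without the latter, two rings can have the same phase characteristic and different stability.

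## 1. The Phase Characteristic and the Inverse Problem

A *stage* is a linear link followed by a symmetric relay with output $\pm1$ and thresholds $\pm\delta$, where $\delta\ge0$. The transfer function $K(p)\not\equiv0$ is real, rational and strictly proper, with poles in $\operatorname{Re}p<0$. Except in Example 3, we assume that

$$|K(0)|\ne\delta. \tag{1}$$

Let $\varphi(t)$ be the step response of the link, and let $\Lambda$ consist of $0$ and the negatives of the poles. Then

$$f(t)\equiv\varphi(t)-\delta=\sum_{\lambda\in\Lambda}P_\lambda(t)e^{-\lambda t},$$

where $P_\lambda$ is a polynomial with leading term $a_\lambda t^{d_\lambda}$, and $P_0=a_0=K(0)-\delta\ne0$. We use this formula for all $t$.

Apply a square wave of half-period $T$ which equals $+1$ on $(0,T)$. For $0\le t\le T$ the steady output of the link is

$$y(t,T)=K(0)+2\sum_{k\ge0}(-1)^k[\varphi(t+kT)-K(0)].$$

Summing the series gives $y-\delta=2\sum Q_\lambda(t)e^{-\lambda t}$, where $Q_\lambda$ is the polynomial solution of $Q_\lambda(t)+e^{-\lambda T}Q_\lambda(t+T)=P_\lambda(t)$. With $Y^\lambda=e^{-\lambda T}$ and $\Delta P(t)=P(t+T)-P(t)$, it equals

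$$Q_\lambda(t)=\sum_{k=0}^{d_\lambda}\frac{(-Y^\lambda)^k\,\Delta^kP_\lambda(t)}{(1+Y^\lambda)^{k+1}}. \tag{2}$$

We call a stage *regular* on an open interval $I$ if, for $T\in I$, its relay switches once per half-period, at an instant $\theta(T)\in(0,T)$ which is continuous in $T$ and at which $y'_t\ne0$. Changing the sign of $K$ only shifts the relay output by $T$, so we choose the sign for which this switching is upward. The phase characteristic $\theta(T)$ of the stage is then an analytic solution of the switching equation

$$\sum_{\lambda\in\Lambda}Q_\lambda(\theta)e^{-\lambda\theta}=0. \tag{3}$$

A *chain* consists of $m$ stages in series, with a total pure lag $\tau\ge0$. By [1, formula (6)], its phase characteristic is congruent modulo $T$ to

$$\Theta(T)=\tau+\theta_1(T)+\dots+\theta_m(T).$$

Two stages are *similar* if, for some real constants $c\ne0$ and $b$,

$$\tilde f(t)=c\,f(t+b),\qquad \tilde\theta(T)=\theta(T)-b.$$

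Similar stages have the same poles with the same multiplicities. If $b=0$, then $\tilde K=cK$ and $\tilde\delta=c\delta$.

A stage is *resonant* if its poles are simple and real and have rational ratios. All first-order stages are resonant. In each higher order the resonant stages form a set of measure zero.

In the following theorems, all stages satisfy (1) and are regular on a common interval $I$.

**Theorem 1.** *If the phase characteristics of two stages differ by a constant on $I$, the stages are similar. If the characteristics are equal, then $\tilde K=cK$ and $\tilde\delta=c\delta$.*

The sinusoidal phase has no such property, since multiplying $K$ by $1-p^2$ does not change $\arg K(i\omega)$.

**Theorem 2.** *Let the phase characteristics of two chains coincide modulo $T$ on $I$. Then $\Theta=\tilde\Theta$, and the chains have the same number of stages. The stages can be paired so that those in each pair are either similar, or both resonant with the same pole of largest modulus.*

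*All the pairs are similar in each of the following cases:*

*(a) one of the chains has at most one resonant stage;*

*(b) neither chain has a resonant stage of order greater than one.*

Suppose, in addition, that the relays of both chains are ideal ($\delta=0$) and that no step response vanishes for $t>0$. Then similarity forces $b=0$, because $f(b)=\tilde f(-b)=0$. In cases (a) and (b) we therefore recover the total lag, and every transfer function up to a constant factor.

Theorem 2 rests on a stronger statement.

**Theorem 3.** *The phase characteristics of pairwise dissimilar nonresonant stages are algebraically independent over the field generated over $\mathbb C$ by $T$, all the functions $e^{\lambda T}$ $(\lambda\in\mathbb C)$, and the phase characteristics of resonant stages.*

## 2. Irreducibility of the Switching Equation

Let $\Gamma\subset\mathbb C$ be any finitely generated additive group containing $\Lambda$, and put $E=\mathbb C(T,Y^\gamma:\gamma\in\Gamma)$. The function $T$ and the $Y^\gamma$, for $\gamma$ in a basis of $\Gamma$, are algebraically independent. In this section we treat them as independent variables.

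Introduce symbols $X^\gamma$ with $X^\gamma X^{\gamma'}=X^{\gamma+\gamma'}$. Equation (3) corresponds to the element

$$\Phi=\sum_{\lambda\in\Lambda}Q_\lambda(t)X^\lambda$$

of the Laurent polynomial ring $E[t][X^\Gamma]$.

Order $\Gamma$ by real part and then by imaginary part. The lowest term of $\Phi$ is the constant $a_0/2$. Over any extension field, every factor of $\Phi$ can therefore be *normalized* to have lowest term $1$. A normalized factor is a unit only if it equals $1$.

We use the following form of Eisenstein's criterion.

**Criterion.** *Let $L\supset\mathbb C$ be a field. Let $G=\sum G_\lambda X^\lambda\in L[t][X^\Gamma]$ have a nonzero complex constant as lowest term, and highest exponent $\nu>0$. Let $v$ be a valuation of $L(t)$, trivial on $\mathbb C$, whose value group has a least positive element $\varepsilon$. If $v(G_\nu)=-\varepsilon$ and $v(G_\lambda)\ge0$ for $\lambda\neq\nu$, then $G$ is irreducible over $L$.*

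Indeed, let $G=G_0\Psi_1\Psi_2$ with normalized factors. The least value of $v$ on the coefficients is additive by Gauss's lemma, and it is nonpositive for each factor. We may thus suppose that it is $0$ for $\Psi_1$ and $-\varepsilon$ for $\Psi_2$. The reductions of $\Psi_1$ and $\Psi_2/G_\nu$ have product $X^\nu/G_0$, so both are monomials, and the first is $1$. Hence $\Psi_2$ contains $X^\nu$. The highest exponent of $\Psi_1$ is then $0$, and $\Psi_1=1$.

**Lemma 1.** *$\Phi$ is irreducible over $E$.*

*Proof.* Write the highest exponent as $\nu=n\gamma$, with $n>0$ and $\gamma$ primitive in $\Gamma$. The prime $Y^\gamma-e^{i\pi/n}$ divides $1+Y^\lambda$ only when $\lambda$ is an odd multiple of $\nu$. For $\lambda\in\Lambda$ this means $\lambda=\nu$, and the multiplicity is one.

Define $v$ on $E(t)$, with lexicographically ordered values in $\mathbb Z^2$, by taking first the order in $T$ and then the order of the lowest $T$-coefficient along this prime. At $T=0$, formula (2) gives $Q_\lambda=P_\lambda/(1+Y^\lambda)$. Hence $v(Q_\nu)=(0,-1)$, and $v(Q_\lambda)=0$ for the other $\lambda$. The criterion applies. ∎

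The same proof applies to any partial sum of $\Phi$ containing the constant term and at least one other.

**Lemma 2.** *For a nonresonant stage, $\Phi$ is absolutely irreducible.*

*Proof.* Write $\Phi=\frac{a_0}2\Psi_1\cdots\Psi_D$, with normalized irreducible factors over the algebraic closure $\bar E$. By Lemma 1 the factors are distinct and conjugate over $E$, so they contain the same monomials. Newton polytopes add under multiplication. The exponents of each $\Psi_k$ therefore lie in $D^{-1}\operatorname{conv}\Lambda\subset\Gamma\otimes\mathbb R$. We must show that $D=1$.

If $\Lambda$ spans a one-dimensional space over $\mathbb Q$, its symmetry under conjugation makes it real. A nonresonant stage thus falls under one of two cases.

*Case 1: $\dim_{\mathbb Q}\mathbb Q\Lambda\ge2$.* The cone spanned by $\Lambda$ in $\Gamma\otimes\mathbb R$ is pointed, since $\operatorname{Re}\lambda>0$ for $\lambda\ne0$. It has two extreme rays with linearly independent primitive generators $\gamma_1,\gamma_2$.

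Let $\rho_i$ retain the terms whose exponents lie on the $i$th ray. On polynomials supported in the cone, $\rho_i$ is multiplicative and commutes with conjugation over $E$. The polynomial $\rho_i\Phi$ is irreducible over $E$ by Lemma 1, hence squarefree. Its factors $\rho_i\Psi_k$ contain the same monomials, so they are different from $1$ and from one another.

Write $\Gamma=\Gamma_0\oplus\mathbb Z\gamma_0$ with $\gamma_2\in\Gamma_0$ and $\gamma_1\notin\Gamma_0$. Let $\kappa\subset\bar E$ be the algebraic closure of $\mathbb C(T,Y^{\Gamma_0})$. Put $w=Y^{\gamma_0}$ and $L=\kappa(w)\supset E$. The polynomial $\rho_2\Phi$ has coefficients in $\kappa$, and so do its normalized factors. An automorphism of $\bar E$ over $L$ permutes the $\Psi_k$ and fixes the distinct polynomials $\rho_2\Psi_k$. It therefore fixes every $\Psi_k$, and all the $\Psi_k$ are defined over $L$.

On the other hand, $\rho_1\Phi$ is irreducible over $L$. To see this, let $n\gamma_1$ be its highest exponent. Extend the order in $T$ to a valuation of $\kappa$, and then to $\kappa(w,t)$ by taking the minimum over coefficients. Follow it by the order at a point $w=w_0$, in the algebraically closed residue field of $\kappa$, at which $Y^{\gamma_1}=e^{i\pi/n}$. This gives a valuation with values in $\mathbb Q\times\mathbb Z$, to which the criterion applies as in Lemma 1. Hence $D=1$.

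*Case 2: $\Lambda\subset\mathbb Z\gamma$, with $\gamma>0$ primitive, and some $d_\lambda>0$.* Put $x=X^\gamma$ and $Y=Y^\gamma$, and index the terms by $j=\lambda/\gamma$. The $\Psi_k$ are polynomials in $t,x$, with coefficients algebraic over $\mathbb C(T,Y)$. Set

$$\sigma=\max_{j>0}\frac{d_j}{j}>0,\qquad J=\{j:d_j=\sigma j\}\ni0,\qquad n=\max J.$$

Give $t$ weight $1$ and $x$ weight $-\sigma$, and let $\rho$ retain the terms of highest weight. Then

$$\rho\Phi=\sum_{j\in J}\frac{a_j\,t^{\sigma j}x^j}{1+Y^j}.$$

Embed $\mathbb C(Y)$ in $\mathbb C((\eta))$ by $Y=e^{(i\pi-\eta)/n}$. The criterion, applied to the order in $\eta$, shows that $\rho\Phi$ is irreducible over $\mathbb C((\eta))$.

Each $\Psi_k$ contains the term $1$, and their highest weights add up to $0$. So each has highest weight $0$. As in Case 1, the $\rho\Psi_k$ are different from $1$ and from one another. Their coefficients lie in the algebraic closure $\Omega$ of $\mathbb C(Y)$, and it follows that the $\Psi_k$ are defined over $\Omega(T)$. By Gauss's lemma and the normalization, $\Psi_k\in\Omega[T,t,x]$.

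Now give $T$ weight $1$ as well, and mark highest-weight parts with an asterisk. By (2), $Q_j$ has total degree $d_j$ in $t,T$, so the highest weights are still $0$. Thus

$$\sum_{j\in J}Q_j^*x^j=\frac{a_0}2\prod_k\Psi_k^*,\qquad \Psi_k^*\big|_{T=0}=\rho\Psi_k .$$

Each $\Psi_k^*$ has positive degree in $x$. Its leading coefficient in $x$ is therefore a form of positive degree in $t,T$. The product of these forms is $2Q_n^*/a_0$.

We claim that $Q_n^*$ splits into distinct linear factors over $\mathbb C((\eta))$. Put $d=d_n$. Since $Y^n=-e^{-\eta}$, we have $Q_n^*=a_nT^dB(t/T)$, where $B(s)/d!$ is the coefficient of $u^d$ in $e^{su}/(1-e^{u-\eta})$. Therefore $\eta^{d+1}B(\xi/\eta)/d!$ is the coefficient of $u^d$ in

$$\frac{\eta\, e^{\xi u}}{1-e^{\eta(u-1)}}.$$

This coefficient is a polynomial of degree $d$ in $\xi$, holomorphic at $\eta=0$. Its value there is $\sum_{k\le d}\xi^k/k!$, which has simple roots because it differs from its derivative by $\xi^d/d!$. The implicit function theorem proves the claim.

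Embed $\Omega$ in an algebraic closure of $\mathbb C((\eta))$. An automorphism over $\mathbb C((\eta))$ permutes the $\Psi_k$ and fixes each linear factor of $Q_n^*$. The leading coefficients of the $\Psi_k^*$ share out these factors into disjoint nonempty sets, so each $\Psi_k$ is fixed. Thus $\rho\Phi=\frac{a_0}2\prod\rho\Psi_k$ is a factorization over $\mathbb C((\eta))$, and $D=1$. ∎

## 3. Recovery of the Stages of a Multistage Relay System

We work in a complex disc, centered on $I$, in which the characteristics under consideration are holomorphic. We use the following theorem.

**Ax's theorem [8].** *If $u_1,\dots,u_s$, $s\ge1$, are holomorphic in a disc and linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(u_1,\dots,u_s,e^{u_1},\dots,e^{u_s})$ has transcendence degree at least $s+1$ over $\mathbb C$.*

The dimension counting below is borrowed from the model theory of exponentiation [9]. Reading the parts of a network from complex singularities is the idea used for sigmoidal networks in [10].

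Let $A$ be a finite-dimensional $\mathbb Q$-space of holomorphic functions modulo constants. Denote by $\mathcal M(A)$ the field of meromorphic functions in the disc which are algebraic over $\mathbb C(u,e^u:u\in A)$. Call $A$ *tight* if $T\in A$ and $\operatorname{trdeg}_{\mathbb C}\mathcal M(A)=\dim A+1$.

Any space spanned by $T$ and finitely many functions $\lambda T$ is tight. If $A$ is tight and $A\subset A'$, Ax's theorem gives

$$\operatorname{trdeg}_{\mathcal M(A)}\mathcal M(A')\ge\dim(A'/A), \tag{4}$$

with equality exactly when $A'$ is tight. By the *point of a stage* we mean the point $t=\theta$, $X^\gamma=e^{-\gamma\theta}$.

**Lemma 3.** *The function $\theta$ is not linear in $T$. Every element of $E[t][X^\Gamma]$ which vanishes at the point of the stage is divisible by $\Phi$. No nonempty proper subsum of (3) vanishes identically.*

*Proof.* Take $\nu\in\Lambda$ of largest modulus. If $\theta$ were linear, the terms of (3) would be meromorphic in the plane. At $T=i\pi/\nu$ the term with $\lambda=\nu$ would have a pole of order $d_\nu+1$, by (2). The other terms would be regular there, since no other odd multiple of $\nu$ lies in $\Lambda$. This is impossible.

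Let $s$ be the rank of $\Gamma$. The functions $\gamma\theta$, for $\gamma$ in a basis of $\Gamma$, are thus independent over $\mathbb Q$ modulo linear functions. By (4), the point of the stage has transcendence degree at least $s$ over $E$. Its ideal, in a ring of dimension $s+1$, is a prime of height at most one. It contains the irreducible element $\Phi$, and so is generated by $\Phi$.

If a proper subsum vanishes, so does its complement. The one containing $\lambda=0$ then equals $\Phi H$ for some $H$. Comparing highest and lowest terms gives $H=1$, a contradiction. ∎

**Proof of Theorem 1.** Let $\tilde\theta=\theta-b$. Replace $f(t)$ by $f(t+b)$, so that $\tilde\theta$ solves both switching equations. This is allowed, because the lemmas use only the form of $f$ and equation (3). By Lemma 3, with a common $\Gamma$, the polynomials $\Phi$ and $\tilde\Phi$ divide each other. Their lowest terms show that $\tilde\Phi=c\Phi$, where $c=\tilde a_0/a_0$. Hence $\tilde P_\lambda=cP_\lambda$ for all $\lambda$. If $b=0$, setting $t=0$ gives $\tilde\delta=c\delta$, and then $\tilde\varphi=c\varphi$. ∎

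With each stage we associate the space $V=\{\lambda\theta:\lambda\in\mathbb Q\Lambda\}$, of dimension $r=\dim\mathbb Q\Lambda$.

**Lemma 4.** *Let the stage be nonresonant. Let $A$ be tight, with $\Lambda T\subset A$ and $V\not\subset A$. Then:*

*(i) $V\cap A=0$, and $A+V$ is tight;*

*(ii) if $\Lambda\subset\Gamma\subset\mathbb Q\Lambda$, then $\Phi$ generates the ideal of the point of the stage in $\mathcal M(A)[t][X^\Gamma]$;*

*(iii) $\theta\notin\mathcal M(A)$, and if $r=1$, then also $e^{\lambda\theta}\notin\mathcal M(A)$ for $0\ne\lambda\in\Lambda$.*

*Proof.* The space $W=\{\lambda\in\mathbb Q\Lambda:\lambda\theta\in A\}$ is a proper subspace of $\mathbb Q\Lambda$. Suppose that $W\neq0$. Then $\theta\in\mathcal M(A)$. Choose a basis $\mu_1,\dots,\mu_s$ of a complement to $W$ such that $\Lambda\subset W+\sum\mathbb Z\mu_i$. By (4), the functions $e^{-\mu_i\theta}$ are algebraically independent over $\mathcal M(A)$.

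Group the terms of (3) by classes modulo $W$. The groups are distinct monomials in these functions, with coefficients in $\mathcal M(A)$, so each group vanishes. There are at least two groups, contrary to Lemma 3. Hence $W=0$.

By (4), the point of the stage now has transcendence degree at least $r$ over $\mathcal M(A)$. By Lemma 2, $\Phi$ remains irreducible over this field. As in Lemma 3, it generates the ideal, and the transcendence degree is exactly $r$. This proves (i) and (ii).

Finally, $\Phi$ cannot divide $t-h$ with $h\in\mathcal M(A)$. If $r=1$, then $\Phi$ depends on $t$ and cannot divide $X^\lambda-h$ either. This proves (iii). ∎

**Lemma 5.** *Consider two nonresonant stages and a tight space $A$ containing $\Lambda T$ and $\tilde\Lambda T$. If $\tilde V\not\subset A$ but $\tilde V\subset A+V$, then the stages are similar.*

*Proof.* Clearly $V\not\subset A$. For $0\ne\lambda\in\mathbb Q\tilde\Lambda$, write $\lambda\tilde\theta=\ell(\lambda)\theta+u_\lambda$, with $\ell(\lambda)\in\mathbb Q\Lambda$ and $u_\lambda\in A$. Since $\theta\notin\mathcal M(A)$, neither $\alpha=\ell(\lambda)/\lambda$ nor the function $b=u_\lambda/\lambda$ depends on $\lambda$. Thus

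$$\tilde\theta=\alpha\theta+b,\qquad\alpha\ne0,\qquad b,\ e^{\lambda b}\in\mathcal M(A).$$

Let $\Gamma$ be generated by $\Lambda$ and $\alpha\tilde\Lambda$. The polynomial

$$G=\sum_{\lambda\in\tilde\Lambda}\tilde Q_\lambda(\alpha t+b)\,e^{-\lambda b}X^{\alpha\lambda}$$

vanishes at the point of the first stage, so $\Phi$ divides it by Lemma 4. But $G$ arises by an invertible change of variables from $\tilde\Phi$, taken with the group $\alpha^{-1}\Gamma$. By Lemma 2, $G$ is irreducible.

Hence $G=hX^{-\beta}\Phi$, with $0\neq h\in\mathcal M(A)$. In other words, $\lambda\mapsto\lambda'=\alpha\lambda+\beta$ maps $\tilde\Lambda$ onto $\Lambda$, and

$$\tilde Q_\lambda(\alpha t+b)\,e^{-\lambda b}=h\,Q_{\lambda'}(t). \tag{5}$$

Compare leading coefficients in $t$, and eliminate $h$ by using $\lambda=0$. We obtain, with constants $c_\lambda\ne0$,

$$e^{-\lambda b}=R_\lambda(T)\equiv c_\lambda\frac{(1+e^{-\lambda T})(1+e^{-\beta T})}{1+e^{-\lambda'T}}.$$

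In particular, $b'$ continues meromorphically to the plane, and the order of $R_\lambda$ at any point is $-\lambda\operatorname{res}b'$.

All these residues vanish. If $\tilde\Lambda$ contains two rationally independent numbers, this follows because the orders are integers. Otherwise some $\tilde Q_\lambda$ has positive degree. The ratio of the two highest coefficients in (5) then shows that $b$ itself is meromorphic in the plane.

Thus $R_\lambda$ has no zeros or poles. Let $Z_\mu$ be the set of zeros of $1+e^{-\mu T}$, all of which are simple. We have shown that $Z_{\lambda'}$ is the disjoint union of $Z_\lambda$ and $Z_\beta$.

Take $\lambda\ne0$. If $\beta\ne0$, then $\lambda'=k\lambda=l\beta$ with odd integers $k,l$. The point $i\pi kl/\lambda'$ then lies in both $Z_\lambda$ and $Z_\beta$, which is impossible. Hence $\beta=0$ and $Z_{\lambda'}=Z_\lambda$. Both $\lambda$ and $\lambda'$ have positive real part, so $\lambda'=\lambda$. Therefore $\alpha=1$ and $b$ is constant, and Theorem 1 applies. ∎

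**Proof of Theorem 3.** A relation involves only finitely many exponentials and stages. Number these stages with the resonant ones first. Let $A_0$ be spanned by $T$, by the exponents of these exponentials, and by all the sets $\Lambda_iT$. Put $A_i=A_{i-1}+V_i$.

For a resonant stage, $\Lambda_i\subset\mathbb Z\mu_i$ for some $\mu_i>0$. Then $V_i=\mathbb Q\mu_i\theta_i$, and $e^{-\mu_i\theta_i}\in\mathcal M(A_0)$ by (3). Such a step raises the transcendence degree by at most one, so it preserves tightness. The other steps preserve tightness by Lemma 4.

Suppose that $V_j\subset A_{j-1}$ for a nonresonant stage $j$. Take the least $i$ with $V_j\subset A_i$. Then $1\le i<j$, since $\theta_j$ is not linear, and $V_j\cap A_{i-1}=0$ by Lemma 4.

If stage $i$ is nonresonant, Lemma 5 makes stages $i$ and $j$ similar, contrary to assumption. If stage $i$ is resonant, then $\dim V_j=1$. For $0\ne\lambda\in\Lambda_j$, the function $\lambda\theta_j$ is a rational multiple of $\mu_i\theta_i$ modulo $A_{i-1}$. Hence $e^{\lambda\theta_j}\in\mathcal M(A_{i-1})$, contrary to Lemma 4(iii).

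So $V_j\not\subset A_{j-1}$. By Lemma 4(iii), $\theta_j$ is transcendental over $\mathcal M(A_{j-1})$, which contains $T$, the exponentials and $\theta_1,\dots,\theta_{j-1}$. ∎

**Proof of Theorem 2.** By continuity, $\Theta-\tilde\Theta=lT$ for a fixed integer $l$. Characteristics of similar stages differ by constants. By Theorem 3, each similarity class of nonresonant stages therefore occurs equally often in the two chains. Cancelling these stages and differentiating leaves a relation among resonant stages:

$$\sum\theta_i'-\sum\tilde\theta_i'=l. \tag{6}$$

Choose $\Gamma$ large enough to serve all of them. For one such stage, let $\Lambda\subset\mathbb Z\mu$, with $0<\mu\in\Gamma$ and largest element $\nu=n\mu$. By Lemma 1, $\Phi$ is, up to a factor, the minimal polynomial of $x=e^{-\mu\theta}$ over $E$. The product of the $n$ conjugates of $x$ is thus a constant multiple of $1+e^{-\nu T}$.

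Differentiation extends uniquely to $\bar E$ and commutes with its automorphisms over $E$. The mean of the conjugates of $\theta'=-x'/(\mu x)$ is therefore $1/(1+e^{\nu T})$. Taking the normalized trace of (6) gives

$$\sum\frac1{1+e^{\nu_iT}}-\sum\frac1{1+e^{\tilde\nu_iT}}=l.$$

This is an identity of meromorphic functions, and letting $T\to+\infty$ gives $l=0$. After equal terms are cancelled, the smallest remaining exponent would dominate. Hence the $\nu_i$ and the $\tilde\nu_i$ coincide, with multiplicities. This proves the first part.

In case (a), at most one pair remains in (6), and Theorem 1 applies to it. In case (b), each remaining pair has the common derivative $1/(1+e^{\nu T})$, and Theorem 1 applies again. ∎

Finitely many measurements suffice, by the dimension argument of Sontag [11].

**Corollary 1.** *Fix a chain which is regular on $I$, and an integer $n\geq1$. For almost all $(T_1,\dots,T_{2n+2})\in I^{2n+2}$ the following holds. Let a second chain have total order at most $n$, be regular near each $T_k$, and give the same delay as the first modulo $T_k$ for every $k$. Then the two characteristics coincide modulo $T$ on an interval, so that Theorem 2 applies.*

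*Proof.* Modulo a common factor in $K$ and $\delta$, a stage of order $s$ has $2s$ parameters. Including the lag, the second chain is described by a vector $c$ of at most $2n+1$ parameters. Near each $T_k$, its switching instants are analytic in $(c,T)$, and countably many such charts cover all cases.

In one chart, let $g_k(c,T)$ be the difference of the characteristics near $T_k$, less the appropriate multiple of $T$. Exceptional tuples come from solutions of $g_k(c,T_k)=0$, $k=1,\dots,2n+2$, for which no $g_k(c,\cdot)$ vanishes identically. The last condition is open. Where it holds, the solutions form an analytic set with discrete fibers over $c$. This set has dimension at most $2n+1$, so its projection to $I^{2n+2}$ has measure zero. ∎

## 4. Determination of Stability by the Phase Characteristic

Close the chain into a ring. Its simplest symmetric motions satisfy $\Theta(T)=NT$, where the integer $N$ has the parity of the number of sign inversions in the ring.

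We linearize in the switching instants, as in [1, §3]. If the $k$th input switching of a stage is displaced by a small multiple of $z^{-k}$, the corresponding output switching is displaced by the same amount multiplied by

$$\chi_i(z)=\frac{\sum_{j\ge0}(-z)^j\varphi_i'(\theta_i+jT)}{\sum_{j\ge0}(-1)^j\varphi_i'(\theta_i+jT)}.$$

A switching travels round the ring in $N$ half-periods. The characteristic equation is therefore

$$z^N\chi_1(z)\cdots\chi_m(z)=1. \tag{7}$$

The motion is stable in the linear approximation if all roots, other than the simple root $z=1$, lie in $|z|>1$. It is unstable if a root lies in $|z|<1$.

Similar stages have the same $\chi_i$, and $\Theta=\tilde\Theta$ gives the same $N$. Theorem 2 thus has the following consequence.

**Corollary 2.** *In cases (a) and (b) of Theorem 2, symmetric motions of the two rings with a common half-period in $I$ have the same characteristic equation.*

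## 5. Examples of Chains with the Same Phase Characteristic

Throughout this section $q=e^{-T}$.

**1. The shift of time.** A first-order stage with pole $-\nu$ and $K(0)>\delta$ has

$$\theta=\frac1\nu\ln\frac{2K(0)}{(K(0)-\delta)(1+q^\nu)}. \tag{8}$$

Its hysteresis acts exactly like a pure lag. The shift $b$ in the definition of similarity is therefore necessary.

**2. Resonant stages.** Consider the chain

$$K_1=\frac{17p+10}{(p+1)(p+2)},\quad\delta_1=6;\qquad K_2=\frac{p+8}{(p+1)(p+2)},\quad\delta_2=0.$$

Put $x=e^{-t}$ and $g(x)=4-14x/(1+q)+6x^2/(1+q^2)$. On $[0,T]$ the outputs of the links are $y_1=6-g(4x)/4$ and $y_2=g(x)$.

For large $T$, the roots of $g$ are near $2$ and $1/3$, and $y_1>-6$ on $[0,T]$. Both stages are then regular, and the two roots are $4e^{-\theta_1}$ and $e^{-\theta_2}$. Their product gives

$$\theta_1+\theta_2=\ln\frac6{1+q^2}.$$

By (8), this is also the characteristic of two first-order stages with $K=6/(p+2)$ and $\delta=2$. All four stages satisfy (1). The number of stages and the fastest poles agree, but no stage of one chain is similar to a stage of the other.

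Thus "one resonant stage" in case (a) cannot be replaced by "two", and the condition in case (b) must be imposed on both chains. We have not classified all coincidences among resonant stages.

**3. Different stability.** Take ideal relays, a common lag $\tau$, and the chains with links

$$\text{A: }\ \frac1{p+1},\ \ \frac p{(p+1)(p+3)},\ \ \frac p{(p+1)(p+3)};\qquad\text{B: }\ \frac1{p+3},\ \ \frac1{p+3},\ \ \frac1{p+3}.$$

These links are of the standard types tabulated in [1]. The second-order link violates (1).

Put $L_\nu=\ln\frac{1+q^\nu}2$. The link $1/(p+\nu)$ has $\theta=-L_\nu/\nu$. The second-order link has output $e^{-t}/(1+q)-e^{-3t}/(1+q^3)$, and hence $\theta=(L_1-L_3)/2$. All the stages are regular for every $T>0$, and both chains have

$$\Theta=\tau-L_3.$$

When the chains are closed without inversion, their simplest symmetric motions therefore have the same half-periods for every $\tau>0$. The slowest motion has $N=2$, and its half-period tends to infinity with $\tau$.

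Put $h_\nu(z)=(1+q^\nu)/(1+q^\nu z)$. The factor in (7) is $h_\nu$ for the link $1/(p+\nu)$, and $(3h_3-h_1)/2$ for the second-order link. The products for the two rings are

$$\chi_A=h_1\Big(\frac{3h_3-h_1}2\Big)^2,\qquad\chi_B=h_3^3.$$

As $q\to0$, both tend to $1$ uniformly on $|z|\le2$. By Rouché's theorem, the equation $z^2\chi(z)=1$ then has exactly two roots in this disc, one of which is $z=1$.

The function $z^2\chi(z)-1$ is negative at $z=0$ and positive at $z=-2$. At $z=-1$ we have, for small $q$,

$$\chi_A(-1)=1-3q^2+O(q^3)<1,\qquad\chi_B(-1)=\Big(\frac{1+q^3}{1-q^3}\Big)^3>1.$$

The second root thus lies in $(-2,-1)$ for ring A and in $(-1,0)$ for ring B. For all sufficiently large lags, the slowest symmetric motion is stable in the linear approximation in A and unstable in B, although their phase characteristics are identical.

## LITERATURE CITED

[1] Yu. I. Neimark and L. P. Shil'nikov, "On the symmetric periodic motions of multistage relay systems," Automation and Remote Control 20, 11 (1959), 1422–1429.

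[2] K. J. Åström and T. Hägglund, "Automatic tuning of simple regulators with specifications on phase and amplitude margins," Automatica 20 (1984), 645–651.

[3] L. Y. Wang, J.-F. Zhang and G. Yin, "System identification using binary sensors," IEEE Trans. Automatic Control 48 (2003), 1892–1907.

[4] M. Függer, R. Najvirt, T. Nowak and U. Schmid, "Faithful glitch propagation in binary circuit models," arXiv:1406.2544.

[5] T. Chaffey and F. Forni, "Amplitude response and square wave describing functions," arXiv:2412.01579.

[6] W. W. Smith and W. J. Rugh, "On the structure of a class of nonlinear systems," IEEE Trans. Automatic Control 19 (1974), 701–706.

[7] S. Boyd and L. O. Chua, "Uniqueness of a basic nonlinear structure," IEEE Trans. Circuits and Systems 30 (1983), 648–651.

[8] J. Ax, "On Schanuel's conjectures," Annals of Mathematics 93 (1971), 252–268.

[9] J. Kirby, "The theory of the exponential differential equations of semiabelian varieties," Selecta Mathematica 15 (2009), 445–486.

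[10] C. Fefferman, "Reconstructing a neural net from its output," Revista Matemática Iberoamericana 10 (1994), 507–555.

[11] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," J. Nonlinear Science 12 (2002), 553–583.
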